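\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{axiom}[1]{\par\medskip\noindent\textbf{#1.}\ }{\par\medskip}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Voting or paying: unanimous strategy-proof mechanisms\\ under single-peaked valuations over intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group chooses a subinterval of a closed real interval. Agents have continuous single-peaked valuations and quasilinear utility, and payments are allowed. We prove that every deterministic, unanimous social choice function that is implementable in dominant strategies is either a leftright scheme, which uses only the peaks and needs no payments, or maximizes a fixed weighted sum of valuations. The same dichotomy holds for any two or more coordinates subject to order constraints. It fails on the line, where we also give a characterization up to tie-breaking: a vote selects an interval, and a weighted sum of valuations is maximized within it. Over intervals, efficiency and anonymity leave only the utilitarian scheme and, for an odd number of agents, the median scheme. If payments must also balance, only the median scheme remains.

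\medskip
\noindent\textbf{Keywords:} Single-peakedness; Interval; Strategy-proofness; Transfers; Roberts' theorem; The median scheme.

\noindent\textbf{JEL Classification:} D71, D82
\end{abstract}

\section{Introduction}

This paper asks what money adds to voting when preferences are single-peaked. Our running example, taken from \citet{yu}, is an organizer who must fix the start and the end of an event. Each participant has a favorite schedule, and likes a schedule less as either endpoint moves away from it.

There are two classical ways to obtain truthful reports. The organizer can hold a vote, for instance by taking the median start and the median end. This needs no payments, but ignores how much anyone cares. Or she can maximize the sum of the reported valuations and charge the payments of \citet{groves}. It is natural to look for something in between, such as voting on the start and paying for the end, or voting to narrow the options and paying to choose among them. We show that, under unanimity and on the domain of all continuous single-peaked valuations, nothing in between exists.

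The problem without money is well understood. \citet{moulin} characterizes the strategy-proof voting schemes on the line, and \citet{bj}, \citet*{bgs}, and \citet*{bms} treat several dimensions. The interval model is studied by \citet{block}, \citet{fc}, and \citet{miller}. \citet{yu} shows that its strategy-proof peak-only schemes are the leftright schemes, and that efficiency and anonymity select the median scheme for an odd number of agents and cannot be met for an even number. Transfers are the usual response to such an impossibility, which raises the question of which schemes they make available.

With money, the benchmark is the theorem of \citet{roberts}. If valuations over a finite set of at least three outcomes are unrestricted, every onto implementable function is an affine maximizer: it maximizes a weighted sum of valuations plus a fixed function of the outcome. \citet*{cmt} extend it to domains such as that of all continuous valuations. \citet{ms} prove a version for neutral functions on open interval domains, and ask which restricted domains allow a functional form for the implementable functions. \citet*{lmn} and \citet{dn} obtain results for auction domains under additional conditions. On single-peaked domains Roberts' conclusion is false, since the median is implementable. For single-peaked valuations over finitely many alternatives, \citet*{mpr} show that implementability is equivalent to 2-cycle monotonicity. This tests a given function, but does not say what the functions are. We know of no earlier description of them, on the line or in more dimensions.

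We give one for deterministic, unanimous functions on continuous single-peaked valuations, up to the breaking of ties. We assume neither peak-onlyness nor any continuity of the function.

On the line, voting and paying can be combined, but only in one way (Theorem~\ref{thm:line}). A leftright scheme turns the peaks into an interval, and a weighted sum of valuations is maximized on that interval. Three explicit conditions tie the weights to the fixed ballots. Thus the interval-valued schemes of \citet{yu} arise even when the outcome is a single point.

Over intervals, these combinations disappear (Theorem~\ref{thm:main}). Every unanimous implementable function is a leftright scheme or a weighted utilitarian scheme. So if intensities affect the outcome at even one profile, then one vector of weights governs both endpoints at all profiles. The same holds on cubes, and for schedules with any number $m\ge2$ of dates under precedence constraints. In all these models, efficiency and anonymity leave only the utilitarian scheme, together with the median scheme when $m=2$ and the number of agents is odd. Budget balance then removes the utilitarian scheme (Theorem~\ref{thm:eff}).

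Like \citet{roberts}, we obtain weights by separating two sets of valuation differences. The usual proofs isolate two or three outcomes by making all others very bad. Single-peakedness forbids this, because the outcomes in between cannot be pushed down. We use instead staircase valuations on which, at each step, the losers lose before the winners gain. The passage from one to several dimensions rests on two profiles on a small rectangle, one of which is a game without a pure equilibrium.

Section~\ref{sec:model} presents the model and the schemes. Section~\ref{sec:line} treats the line, and Section~\ref{sec:main} treats intervals and higher dimensions. Section~\ref{sec:end} discusses the assumptions.

\section{The model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\ge2$. Fix $m\ge1$ and a strict partial order $\prec$ on $\{1,\dots,m\}$. The set of outcomes is
\[
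X=\{x\in[0,1]^m \mid x_k\le x_l \text{ whenever } k\prec l\}.
\]
For $m=1$ it is the \emph{line}. For $m=2$ and $1\prec2$ it is the set of \emph{intervals} $[x_1,x_2]\subseteq[0,1]$. For the empty order it is a cube. The set $X$ is compact, convex, and closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. We write $\zero$ and $\one$ for constant vectors, and $\med$ for the coordinatewise median.

For $a,b\in X$, let $B(a,b)$ be the set of $z\in X$ such that each $z_k$ lies weakly between $a_k$ and $b_k$. We call $Q=B(a,b)$ a \emph{box}, and $\pi_Q(z)=\med(z,a,b)\in Q$ the projection of $z$ on it. If $a$ and $b$ agree outside coordinate $k$, then $Q$ is a \emph{segment} in direction $k$.

A \emph{valuation} on a box $Q$ is a continuous function $u:Q\to\R$ with a \emph{peak} $p\in Q$ such that
\[
u(z)>u(y)\qquad\text{for all } y\in Q \text{ and } z\in B(p,y)\setminus\{y\}.
\]
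Let $\V$ be the set of valuations on $X=B(\zero,\one)$. For a profile $v\in\V^n$, we write $v(x)=(v_i(x))_{i\in N}\in\R^n$, and $p_i$ for the peak of $v_i$. For vectors, $d\ll d'$ means $d_i<d_i'$ for all $i$. A \emph{social choice function} is a map $f:\V^n\to X$.

\begin{axiom}{Implementability}
There are payments $\tau_i:\V^n\to\R$ such that, for all $v\in\V^n$, $i\in N$, and $v_i'\in\V$,
\[
v_i(f(v))-\tau_i(v)\ \ge\ v_i(f(v_i',v_{-i}))-\tau_i(v_i',v_{-i}).
\]
\end{axiom}

\begin{axiom}{Unanimity}
If all peaks of $v$ equal $x$, then $f(v)=x$.
\end{axiom}

Implementability says that some payments make the mechanism strategy-proof. Adding the incentive constraints of $v_i$ and $v_i'$ gives the following consequence, also known as 2-cycle monotonicity.

\begin{axiom}{Monotonicity}
For all $v$, $i$, and $v_i'$, we have $(v_i'-v_i)(f(v_i',v_{-i}))\ge(v_i'-v_i)(f(v))$.
\end{axiom}

Call $v_i'$ a \emph{boost} of $v_i$ at $x$ if $x$ is the unique maximizer of $v_i'-v_i$. If $f$ is monotone and $f(v)=x$, then replacing valuations by boosts at $x$, one agent at a time, keeps the outcome at $x$.

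\subsection{Operators and lemmata}

\begin{lemma}\label{lem:move}
For distinct $z,x\in X$, there is a $k$ such that $z_k\ne x_k$ and $(x_k,z_{-k})\in X$.
\end{lemma}

\begin{proof}
If $z_k>x_k$ for some $k$, take a $\prec$-minimal such $k$. Then $z_j\le x_j\le x_k$ for all $j\prec k$, so $z_k$ can be lowered to $x_k$. Otherwise take a $\prec$-maximal $k$ with $z_k<x_k$, and argue symmetrically.
\end{proof}

A \emph{penalty} is a continuous, strictly increasing $\varphi:[0,1]\to\R$ with $\varphi(0)=0$. It \emph{dominates} $G:X\to\R$ if $|G(z)-G(z')|<\sum_k\varphi(|z_k-z_k'|)$ for all $z\ne z'$. Every continuous $G$ is dominated by a penalty: add the identity to its modulus of continuity in the maximum norm.

Let $u$ be a valuation on a box $Q$ with peak $p$, let $x\in Q$, and let $0<\eta<1$. We define two operators, which act on profiles agent by agent:
\begin{align*}
E_\varphi u(z)&=u(\pi_Q(z))-\textstyle\sum_k\varphi(|z_k-\pi_Q(z)_k|) &&(z\in X),\\
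u^{x,\eta}(z)&=u(z)-\eta\left[\,|u(z)-u(x)|+\|z-\pi_{B(p,x)}(z)\|_1\right] &&(z\in Q).
\end{align*}

\begin{lemma}\label{lem:op}
\begin{enumerate}[label=(\alph*),nosep]
\item The restriction to $Q$ of a valuation with peak $q\in X$ is a valuation with peak $\pi_Q(q)$.
\item $E_\varphi u$ is a valuation on $X$ with peak $p$ that extends $u$.
\item $u^{x,\eta}$ is a valuation on $Q$ with peak $p$, and the bracket in its definition vanishes only at $z=x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y\in Q$ we have $B(\pi_Q(q),y)\subseteq B(q,y)$.

(b) Let $z\in B(p,y)\setminus\{y\}$. Then $\pi_Q(z)\in B(p,\pi_Q(y))$, and $|z_k-\pi_Q(z)_k|\le|y_k-\pi_Q(y)_k|$ for all $k$. Either the two projections differ or one of these inequalities is strict.

(c) The map $s\mapsto s-\eta|s-u(x)|$ is strictly increasing, and the norm term weakly decreases as $z$ moves toward $p$. The bracket vanishes only if $z\in B(p,x)$ and $u(z)=u(x)$, which forces $z=x$.
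\end{proof}

\begin{lemma}\label{lem:local}
Let $f$ be monotone and unanimous, and let $Q$ be a box.
\begin{enumerate}[label=(\alph*),nosep]
\item If all peaks of $v$ lie in $Q$, then $f(v)\in Q$.
\item Let $v$ be any profile with $f(v)=x\in Q$. If the peaks of $v'$ lie in $Q$ and $v'|_Q=(v|_Q)^{x,\eta}$, then $f(v')=x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=f(v)$. For a box $Q'\ni x$, put $\tilde v=E_\varphi((v|_{Q'})^{x,\eta/2})$, where $\varphi$ dominates every $v_i$. Then $\tilde v_i\le v_i$, with equality only at $x$. Hence $f(\tilde v)=x$, and the peaks of $\tilde v$ are $\pi_{Q'}(p_i)$.

(a) Let $y=\pi_Q(x)$ and $Q'=B(x,y)$. Since $y\in B(p_i,x)$ for all $i$, all peaks of $\tilde v$ equal $y$. Unanimity gives $x=y\in Q$.

(b) Let $Q'=Q$, and replace $\tilde v_i$ by $v_i'$ one agent at a time. By (a), the outcome stays in $Q$. On $Q$, the difference $v_i'-\tilde v_i$ has the unique maximizer $x$. By monotonicity, the outcome stays at $x$.
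\end{proof}

The next lemma is a form of binary independence. The device of taking a minimum is standard in proofs of Roberts' theorem; see \citet[Proposition~1]{ms}.

\begin{lemma}\label{lem:rev}
Let $f$ be monotone, $x=f(v)$, and $y=f(v')$. If $m=1$, or if $v$ and $v'$ have the same peaks, then we cannot have $v(y)-v(x)\gg v'(y)-v'(x)$.
\end{lemma}

\begin{proof}
Suppose the inequality holds, so that $x\ne y$. For small $\eta$, it also holds for $\tilde v=v^{x,\eta}$ and $\tilde v'=(v')^{y,\eta}$. We may therefore add constants to $\tilde v'$ so that $\tilde v(x)\ll\tilde v'(x)$ and $\tilde v'(y)\ll\tilde v(y)$. Let $v_i''=\min\{\tilde v_i,\tilde v_i'\}$. This is a valuation when the two peaks agree. It is also a valuation when $m=1$, since the valuations on the line are the continuous strictly quasiconcave functions. Now $v_i''$ is a boost of $v_i$ at $x$ and a boost of $v_i'$ at $y$. Hence $x=f(v'')=y$, a contradiction.
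\end{proof}

\subsection{Three classes of schemes}\label{sec:schemes}

\paragraph{Leftright schemes.} Take fixed ballots $D_S\in X$ for $S\subseteq N$, with $D_\varnothing=\zero$, $D_N=\one$, and $D_S\le D_T$ for $S\subseteq T$. The \emph{leftright scheme} with these ballots selects
\[
C(p)=\bigvee_{S\subseteq N}\Big(D_S\wedge\bigwedge_{i\in S}p_i\Big).
\]
Over intervals these are the unanimous schemes of \citet{yu}, written in the dual form, and on the line they are those of \citet{moulin}. For odd $n$, the \emph{median scheme} $C(p)=\med(p_1,\dots,p_n)$ has $D_S=\one$ for majorities and $D_S=\zero$ otherwise.

We have $\bigwedge_ip_i\le C(p)\le\bigvee_ip_i$, so $C$ is unanimous. If the members of $S$ report $\one$ and the others report $\zero$, the outcome is $D_S$. Moreover, for $c\in[0,1)$ and every box $Q$,
\begin{gather}
C_k(p)>c\iff (D_S)_k>c,\quad\text{where } S=\{i\mid p_{ik}>c\},\label{eq:cut}\\
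C(p)=\med(p_i,C(\zero,p_{-i}),C(\one,p_{-i})),\label{eq:med}\\
C(\pi_Q(p_1),\dots,\pi_Q(p_n))=\pi_Q(C(p)).\label{eq:proj}
\end{gather}
Here \eqref{eq:cut} holds because the ballots increase with $S$, and \eqref{eq:med} follows by collecting the terms that contain $p_i$. For \eqref{eq:proj}, note that its left side lies in $Q$ and that $\pi_Q$ commutes with $\vee$ and $\wedge$. By \eqref{eq:med}, $C(p)\in B(p_i,C(p_i',p_{-i}))$ for all $p_i'$. So $C$ is implementable with zero payments.

\paragraph{Weighted utilitarian schemes.} A \emph{weight vector} is a $w\in\R^n_+$ with $w(N)=1$, where $w(S)=\sum_{i\in S}w_i$. We call $f$ a \emph{weighted utilitarian scheme} if, for one weight vector $w$ and all $v$, the outcome $f(v)$ maximizes $w\cdot v$ on $X$. With equal weights it is a \emph{utilitarian scheme}. Such a scheme is unanimous. If it selects the lexicographically smallest maximizer, it is implementable: an agent with $w_i=0$ has no influence, and an agent with $w_i>0$ receives $\sum_{j\ne i}(w_j/w_i)v_j(f(v))$.

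\paragraph{Two-stage schemes on the line.} Take a leftright scheme over intervals with ballots $[\alpha_S,\beta_S]$. Applied to the degenerate intervals $[p_i,p_i]$, it returns an interval $[\alpha(p),\beta(p)]$, which we call the \emph{first stage}. Each of $\alpha(\cdot)$ and $\beta(\cdot)$ is a leftright scheme on the line.

A coalition $S$ is \emph{contested} if $\alpha_S<\beta_S$. Two coalitions are \emph{nested} if one contains the other. An \emph{admissible system} consists of such ballots and, for each contested $S$, a weight vector $w^S$ with $0<w^S(S)<1$, such that for every $T$ nested with $S$:
\begin{enumerate}[label=(A\arabic*),nosep]
\item if $0<w^S(T)<1$, then $[\alpha_T,\beta_T]=[\alpha_S,\beta_S]$ and $w^T=w^S$;
\item if $w^S(T)=1$, then $\alpha_T\ge\beta_S$;
\item if $w^S(T)=0$, then $\beta_T\le\alpha_S$.
\end{enumerate}

Write $S(c)=\{i\mid p_i>c\}$. By \eqref{eq:cut}, $c\in[\alpha(p),\beta(p))$ if and only if $c\in[\alpha_{S(c)},\beta_{S(c)})$. For two such points $c\le c'$, we have $S(c')\subseteq S(c)$ and $\beta_{S(c')}>\alpha_{S(c)}$, so the pair $(S(c),S(c'))$ falls under (A1). Thus all these coalitions share one ballot, which contains the first stage, and one weight vector $w^p$. For a profile $u$ with peaks $p$, let
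\[
F(u)=\operatorname*{arg\,max}_{x\in[\alpha(p),\beta(p)]} w^p\cdot u(x),
\]
with $F(u)=\{\alpha(p)\}$ if $\alpha(p)=\beta(p)$. A \emph{two-stage scheme} is a selection from the correspondence $F$ of an admissible system.

\begin{example}\label{ex:zone}
Give every nonempty proper coalition the same ballot $[a,b]$, with $a<b$, and equal weights. The first stage is the projection of $[a,b]$ on $[\min_ip_i,\max_ip_i]$. The sum of valuations decides within $[a,b]$, while leaving $[a,b]$ requires everyone's consent.
\end{example}

\begin{example}
For $n=2$, the coalitions $\{1\}$ and $\{2\}$ are not nested, so their ballots and weights can be chosen independently. One two-stage scheme maximizes $u_1+u_2$ if $p_1<p_2$, and selects $p_2$ otherwise.
\end{example}

\section{Implementable schemes on the line}\label{sec:line}

In this section $m=1$.

\subsection{Staircases and weights}

Fix a monotone and unanimous $f$. For $c\in(0,1)$, define
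\begin{align*}
L_c&=\{d\in\R^n\mid d\ll u(y)-u(x)\text{ for some $u,x,y$ with } f(u)=x<y<c\},\\
R_c&=\{d\in\R^n\mid d\gg u(y)-u(x)\text{ for some $u,x,y$ with } c<x<y=f(u)\}.
\end{align*}
Think of $d$ as the agents' gains from a move to the right. Then $L_c$ records moves rejected somewhere below $c$, and $R_c$ records moves accepted somewhere above $c$. Both sets are open, $L_c$ is closed under decreasing coordinates, and $R_c$ under increasing them. Hence each is the interior of its closure. Also $L_c=\bigcup_{c'<c}L_{c'}$ and $R_c=\bigcup_{c'>c}R_{c'}$.

\begin{lemma}\label{lem:disj}
$L_c\cap\cl R_c=\varnothing=R_c\cap\cl L_c$.
\end{lemma}

\begin{proof}
Since both sets are open, it suffices to show that they are disjoint. Suppose $d$ lies in both, with witnesses $f(u)=x<y<c<x'<y'=f(u')$. Let $\varphi(s)=\eta s$, and put
\[
\bar u=E_\varphi((u|_{[x,y]})^{x,\eta}),\qquad \bar u'=E_\varphi((u'|_{[x',y']})^{y',\eta}).
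\]
By Lemma~\ref{lem:local}(b), $f(\bar u)=x$ and $f(\bar u')=y'$. As $\eta\to0$, we have $\bar u(y')-\bar u(x)\to u(y)-u(x)\gg d$ and $\bar u'(y')-\bar u'(x)\to u'(y')-u'(x')\ll d$. This contradicts Lemma~\ref{lem:rev}.
\end{proof}

Let $0<s<t<1$. The \emph{step} with increment $d\in\R^n$ on $[s,t]$ is the continuous map $[0,1]\to\R^n$ that equals $\zero$ up to $s$ and $d$ from $t$ on, and in which components with $d_i<0$ make their whole change linearly on the first half of $[s,t]$, and the others on the second half. Thus a step is $\le\zero$ up to its midpoint, and $\le d$ from its midpoint on.

A \emph{staircase} $h$ is a sum of steps with increments $d^1,\dots,d^r$ on intervals $s_1<t_1<\dots<s_r<t_r$, such that no component falls and later rises. If $q_i$ maximizes $h_i$, then $h_i^\varepsilon(z)=h_i(z)-\varepsilon|z-q_i|$ is a valuation for each $\varepsilon>0$. An \emph{outcome} of $h$ is a limit point of $f(h^\varepsilon)$ as $\varepsilon\to0$. By continuity, Lemma~\ref{lem:rev} also holds for staircases and their outcomes, and every outcome $z$ of $h$ satisfies
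\begin{equation}\label{eq:out}
h(y)-h(z)\in\cl L_c\ \text{ if } z<y<c,\qquad h(z)-h(x)\in\cl R_c\ \text{ if } c<x<z.
\end{equation}
Let $O_S$ be the open orthant of vectors that are positive on $S$ and negative on $N\setminus S$.

\begin{lemma}\label{lem:stair}
\begin{enumerate}[label=(\alph*),nosep]
\item If $c<c'$, then $\cl R_c\cup\cl L_{c'}=\R^n$.
\item Let $z$ be an outcome of a staircase $h$. If $d^j\in L_{s_j}$ for all $j$, then $z\le t_1$ and $h(z)\le\zero$. If $d^j\in R_{t_j}$ for all $j$, then $z\ge s_r$ and $h(z)\le\sum_jd^j$.
\item If $d^1,\dots,d^r\in L_c$ lie in the orthants of pairwise nested coalitions, then $\sum_jd^j\in\cl L_{c'}$ for all $c'>c$.
\item If $d\in L_c\cap O_S$, then $d/r\in L_{c'}$ for all $c'>c$ and all integers $r\ge1$.
\end{enumerate}
Parts (c) and (d) also hold with $R$ in place of $L$ and with $c'<c$.
\end{lemma}

\begin{proof}
(a) Let $h$ be one step with increment $d$ on $[s,t]\subset(c,c')$, and let $z$ be an outcome. If $z$ is at most the midpoint, then $h(t)-h(z)\ge d$, so $d\in\cl L_{c'}$ by \eqref{eq:out}. Otherwise $h(z)-h(s)\le d$, so $d\in\cl R_c$.

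(b) Let $\mu_j$ be the midpoint of $[s_j,t_j]$. For the first claim, suppose $z\ge\mu_1$, and take the last $j$ with $\mu_j\le z$. Then $h(z)-h(s_j)\le d^j$, and $d^j\in L_c$ for some $c<s_j$. So $h(z)-h(s_j)\in L_c\cap\cl R_c$, contrary to Lemma~\ref{lem:disj}. Hence $z<\mu_1$, where every step is $\le\zero$.

For the second claim, suppose $z\le\mu_r$, and take the first $j$ with $z\le\mu_j$. Then $h(t_j)-h(z)\ge d^j$, so this difference lies in $R_c\cap\cl L_c$ for some $c>t_j$, which is again impossible. Hence $z>\mu_r$, where every step is at most its increment.

(c) Order the vectors from the largest coalition to the smallest, and place their steps inside $(c,c')$. This gives a staircase. Let $z$ be an outcome and $y\in(t_r,c')$. By (b), $z<y$ and $h(y)-h(z)\ge\sum_jd^j$. Now apply \eqref{eq:out}. For $R$, place the steps inside $(c',c)$ and compare $z$ with a point of $(c',s_1)$.

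(d) Let $U=\frac1r(L_c\cap O_S)$ and $c<c''<c'$. If $e\in U\cap R_{c''}$, then $re\in L_c\cap\cl R_c$ by (c), which is impossible. So the open set $U$ misses $\cl R_{c''}$. By (a), it lies in $\cl L_{c'}$, and hence in $L_{c'}$. The proof for $R$ is symmetric.
\end{proof}

We now read the ballots from $f$. With $\inf\varnothing=1$ and $\sup\varnothing=0$, put
\[
\alpha_S=\inf\{c\mid L_c\cap O_S\ne\varnothing\},\qquad \beta_S=\sup\{c\mid R_c\cap O_S\ne\varnothing\}.
\]
Lemma~\ref{lem:stair}(a) gives $\alpha_S\le\beta_S$. Both numbers weakly increase with $S$, since coordinates can be lowered within $L_c$ and raised within $R_c$. A vector in $L_c\cap O_N$ would come from a profile whose outcome is below all peaks, contrary to Lemma~\ref{lem:local}(a). So $\alpha_N=1$, and similarly $\beta_\varnothing=0$. Thus the intervals $[\alpha_S,\beta_S]$ are the ballots of a leftright scheme over intervals.

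\begin{lemma}\label{lem:weights}
If $\alpha_S<\beta_S$, there is a unique weight vector $w=w^S$ with $0<w(S)<1$ such that, for all $c\in J=(\alpha_S,\beta_S)$ and all $T$ nested with $S$,
\begin{equation}\label{eq:half}
L_c\cap O_T=\{d\in O_T\mid w\cdot d<0\},\qquad R_c\cap O_T=\{d\in O_T\mid w\cdot d>0\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: separation.} The sets $L^*=O_S\cap\bigcup_{c\in J}L_c$ and $R^*=O_S\cap\bigcup_{c\in J}R_c$ are nonempty and open. We claim that no positive linear combination of vectors of $L^*$ equals one of vectors of $R^*$. Otherwise, raise one of the vectors of $L^*$ slightly, approximate the coefficients by rationals, and clear denominators. This gives $a^1,\dots,a^r\in L^*$ and $b^1,\dots,b^{r'}\in R^*$, with repetitions allowed, such that $\sum_ja^j\gg\sum_jb^j$.

Choose $c_0<c_1<c_2<c_3$ in $J$ with all $a^j\in L_{c_2}$ and all $b^j\in R_{c_1}$. By Lemma~\ref{lem:stair}(d), there are $a^0\in L_{c_0}\cap O_S$ and $b^0\in R_{c_3}\cap O_S$ so small that $\sum_{j\ge0}a^j\gg\sum_{j\ge0}b^j$. Build two staircases:
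\begin{itemize}[nosep]
\item $h$ has the step $a^0$ inside $(c_0,c_1)$, and the steps $a^1,\dots,a^r$ inside $(c_2,c_3)$;
\item $h'$ has the steps $b^1,\dots,b^{r'}$ inside $(c_0,c_1)$, to the right of the step $a^0$, and the step $b^0$ inside $(c_2,c_3)$, to the right of all steps of $h$.
\end{itemize}
Let $z$ and $z'$ be outcomes of $h$ and $h'$. By Lemma~\ref{lem:stair}(b), $h(z)\le\zero$ and $z$ lies to the left of all steps of $h'$. Likewise, $h'(z')\le\sum_{j\ge0}b^j$ and $z'$ lies to the right of all steps of $h$. Therefore
\[
h(z')-h(z)\ \ge\ \sum_{j\ge0}a^j\ \gg\ \sum_{j\ge0}b^j\ \ge\ h'(z')-h'(z),
\]
contrary to Lemma~\ref{lem:rev}. So $L^*$ and $R^*$ generate disjoint open convex cones. Hence there is a $w\ne\zero$ such that $w\cdot d<0$ on $L^*$ and $w\cdot d>0$ on $R^*$.

\emph{Step 2: from inclusion to equality.} Suppose that, for some $T$, both inclusions $\subseteq$ in \eqref{eq:half} hold for all $c\in J$. Take $c''<c$ in $J$. The open set $\{d\in O_T\mid w\cdot d<0\}$ misses $\cl R_{c''}$. By Lemma~\ref{lem:stair}(a), it lies in $\cl L_c$, and hence in $L_c$. The argument for $R_c$ is symmetric, so \eqref{eq:half} holds for $T$. By Step~1, this applies to $T=S$.

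\emph{Step 3: signs.} Since $O_S$ is convex, it contains a $d^0$ with $w\cdot d^0=0$. If $w_i<0$, a small increase of $d^0_i$ gives a vector of $L_c$, and then $d^0\in L_c$, a contradiction. So $w\ge\zero$, and we normalize $w(N)=1$. The existence of $d^0$ gives $0<w(S)<1$. It also shows that the hyperplane $w\cdot d=0$ cuts $O_S$, so $L_c\cap O_S$ determines $w$.

\emph{Step 4: nested coalitions.} Let $T$ be nested with $S$, and let $d\in L_c\cap O_T$ with $c\in J$. Scale $d^0$ so that $|d_i^0|>|d_i|$ for all $i$. For small $\varepsilon>0$, the vector $a=d^0-\varepsilon\one$ lies in $L_c\cap O_S$, and $a+d\in O_S$. By Lemma~\ref{lem:stair}(c), $a+d\in\cl L_{c'}$ for $c<c'<\beta_S$. Hence $w\cdot(a+d)\le0$, that is, $w\cdot d\le\varepsilon$. So $w\cdot d\le0$ on the open set $L_c\cap O_T$, and the inequality must be strict. The argument for $R_c$ is symmetric, and Step~2 finishes the proof.
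\end{proof}

\subsection{The two-stage scheme}

\begin{theorem}\label{thm:line}
Let $m=1$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every unanimous social choice function that is implementable, or merely monotone, is a two-stage scheme.
\item For every admissible system, the two-stage scheme $f(u)=\min F(u)$ is unanimous and implementable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first show that the ballots and weights above are admissible. Let $S$ be contested and $T$ be nested with $S$, and apply \eqref{eq:half} for $c\in(\alpha_S,\beta_S)$. If $w^S(T)=1$, then $L_c\cap O_T$ is empty, which gives (A2). If $w^S(T)=0$, then $R_c\cap O_T$ is empty, which gives (A3). Otherwise both sets are nonempty, so $[\alpha_T,\beta_T]\supseteq[\alpha_S,\beta_S]$. Then $T$ is contested, and $w^T=w^S$ because both vectors describe $L_c\cap O_T$. Exchanging $S$ and $T$ gives equal ballots, which is (A1).

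Let $x=f(u)$. We show that $x$ lies in the first stage. If $x<1$, then $u(y)-u(x)\in O_{S(x)}$ for all $y$ slightly above $x$. Hence $\alpha_{S(x)}\le x$, and $\alpha(p)\le x$ by \eqref{eq:cut}. If $x>0$, let $T=\{i\mid p_i\ge x\}$. Then $u(x)-u(y)\in O_T$ for all $y$ slightly below $x$. Hence $\beta_T\ge x$, and so $\beta(p)\ge x$.

Now let $\alpha(p)<y<\beta(p)$ and $S=S(y)$. Then $\alpha_S<y<\beta_S$ and $w^S=w^p$. If $y>x$, then for small $\varepsilon>0$ the vector $u(y)-u(x)-\varepsilon\one$ lies in $O_T$ for some $T\supseteq S$, and it lies in $L_c$ for $y<c<\beta_S$. If $y<x$, then $u(x)-u(y)+\varepsilon\one$ lies in $O_T$ for some $T\subseteq S$, and it lies in $R_c$ for $\alpha_S<c<y$. In both cases, \eqref{eq:half} and $\varepsilon\to0$ give $w^p\cdot u(y)\le w^p\cdot u(x)$. By continuity, $x\in F(u)$.

(b) Unanimity holds because the first stage lies between the smallest and the largest peak. Fix $i$ and $u_{-i}$. Let $[\alpha^0,\beta^0]$ and $[\alpha^1,\beta^1]$ be the first stages for $p_i=0$ and $p_i=1$, with weights $w^0$ and $w^1$ when they are nondegenerate. By \eqref{eq:med},
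\[
\alpha(p)=\med(p_i,\alpha^0,\alpha^1),\qquad\beta(p)=\med(p_i,\beta^0,\beta^1).
\]
Unless $i$ has no influence, we find a function $G$, independent of $u_i$, such that the outcome maximizes $u_i+G$ on $[\alpha^0,\beta^1]$. Then $\tau_i=-G(f(u))$ makes truthful reporting optimal.

Let $T(c)=\{j\ne i\mid p_j>c\}$ and $T^+(c)=T(c)\cup\{i\}$. If $c\in[\alpha(p),\beta(p))$, then $w^p=w^0$ when $c\ge p_i$, and $w^p=w^1$ when $c<p_i$, because $S(c)$ is $T(c)$ or $T^+(c)$, respectively. We make two observations.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\alpha^0\le c<\min\{\beta^0,\alpha^1\}$. Then $T(c)$ is contested and $\alpha_{T(c)}\le c<\alpha_{T^+(c)}$, so (A1) forces $w^0(T^+(c))=1$. Hence $w^0_i>0$, and all other agents of positive weight have peaks above $c$. So $G^0=\sum_{j\ne i}(w_j^0/w_i^0)u_j$ increases on $[\alpha^0,\min\{\beta^0,\alpha^1\}]$.
\item Suppose $\max\{\beta^0,\alpha^1\}\le c<\beta^1$. Then $T^+(c)$ is contested and $\beta_{T(c)}\le c<\beta_{T^+(c)}$, so (A1) forces $w^1(T(c))=0$. Hence $w_i^1>0$, and $G^1=\sum_{j\ne i}(w_j^1/w_i^1)u_j$ decreases on $[\max\{\beta^0,\alpha^1\},\beta^1]$.
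\end{enumerate}

Case 1: $\beta^0\le\alpha^1$. Let $G$ be continuous, equal to $G^0$ up to a constant on $[\alpha^0,\beta^0]$, constant on $[\beta^0,\alpha^1]$, and equal to $G^1$ up to a constant on $[\alpha^1,\beta^1]$. Degenerate pieces are omitted. Then $G$ rises, is flat, and falls. If $p_i\in[\beta^0,\alpha^1]$, the outcome is $p_i$, which maximizes both $u_i$ and $G$. If $p_i<\beta^0$, the first stage is $[\max\{p_i,\alpha^0\},\beta^0]$, with weights $w^0$ if it is nondegenerate. The outcome maximizes $u_i+G$ on this interval, and $u_i+G$ increases to its left and decreases to its right. The case $p_i>\alpha^1$ is symmetric.

Case 2: $\alpha^1<\beta^0$. At $c=\alpha^1$, both $T(c)$ and $T^+(c)$ are contested and $\alpha_{T^+(c)}\le c<\beta_{T(c)}$. So this pair falls under (A1), and $w^0=w^1=w$. Every first stage contains $[\alpha^1,\beta^0]$ and has weights $w$. If $w_i=0$, then (i) and (ii) give $\alpha^0=\alpha^1$ and $\beta^0=\beta^1$, so $i$ has no influence. If $w_i>0$, let $G=\sum_{j\ne i}(w_j/w_i)u_j$. The outcome maximizes $u_i+G$ on the first stage. By (i) and (ii), $u_i+G$ increases on $[\alpha^0,\alpha(p)]$ and decreases on $[\beta(p),\beta^1]$.
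\end{proof}

\section{Implementable schemes over intervals and in higher dimensions}\label{sec:main}

In this section $m\ge2$. By a \emph{line profile} we mean a profile of valuations on $[0,1]$.

\subsection{Coordinates and rectangles}

Fix a monotone and unanimous $f$. We first attach an admissible system to each coordinate. Let $u$ be a line profile, and let $q_1,\dots,q_n\in X$ be such that $q_{ik}$ is the peak of $u_i$. For integers $\nu\ge1$, define
\begin{equation}\label{eq:lift}
v_i^\nu(z)=u_i(z_k)-\frac1\nu\sum_{j\ne k}|z_j-q_{ij}|.
\end{equation}
This is a valuation with peak $q_i$.

\begin{lemma}\label{lem:coord}
For each $k$ there is an admissible system, with correspondence $F_k$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item for all $u$ and $q$ as above, some subsequence of $f_k(v^\nu)$ converges to a point of $F_k(u)$;
\item if $f(v)=x$ lies on a segment in direction $k$, identified with the interval $I$ of its $k$-th coordinates, and $u$ is a line profile with peaks in $I$ that agrees with $v$ on $I$, then $x_k\in F_k(u)$.
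\end{enumerate}
\end{lemma}

\begin{proof}
Fix a free ultrafilter on the positive integers, and let $\Gamma(u,q)$ be the limit of $f_k(v^\nu)$ along it. If $(u',q')$ differs from $(u,q)$ only for agent $i$, monotonicity of $f$ gives in the limit
\[
(u_i'-u_i)(\Gamma(u',q'))\ge(u_i'-u_i)(\Gamma(u,q)).
\]
Let $g(u)$ be the value of $\Gamma(u,q)$ when all coordinates of each $q_i$ equal the peak of $u_i$. Then $g$ is a monotone and unanimous function on the line. By Theorem~\ref{thm:line}(a), it is a selection from some $F_k$.

(a) Let $s=\Gamma(u,q)$. One agent at a time, replace $u_i$ by its boost $u_i^{s,\eta}$, and $q_i$ by $q_{ik}\one$. By the displayed inequality, the value of $\Gamma$ stays at $s$. So $s=g(u^{s,\eta})\in F_k(u^{s,\eta})$. The first stage and the weights depend only on the peaks, which do not vary with $\eta$. Letting $\eta\to0$ gives $s\in F_k(u)$.

(b) Take the $q_i$ on the segment, and apply \eqref{eq:lift} to $u^{x_k,\eta}$. By Lemma~\ref{lem:local}(b), $f(v^\nu)=x$ for all $\nu$. So $x_k\in F_k(u^{x_k,\eta})$ by (a), and again we let $\eta\to0$.
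\end{proof}

Call $c\in(0,1)$ \emph{regular} for $k$ if it is not an endpoint of a ballot $[\alpha_S^k,\beta_S^k]$ of $F_k$. At such a pair $(k,c)$, a coalition $S$ \emph{wins} if $c<\alpha_S^k$, \emph{loses} if $c>\beta_S^k$, and is \emph{contested} otherwise. Lemma~\ref{lem:coord}(b) and \eqref{eq:proj} give the following.
\begin{quote}
$(\ast)$ Suppose $f(v)$ lies on a nondegenerate segment in direction $k$ whose $k$-th coordinates are all regular. Suppose that along it the valuations of the members of $S$ increase and the others decrease. Then $f(v)$ is the upper end if $S$ wins, the lower end if $S$ loses, and a maximizer of $w^S\cdot v$ on the segment if $S$ is contested.
\end{quote}

The next lemma shows that weights pass from one coordinate to another.

\begin{lemma}\label{lem:cross}
Let $x$ be an interior point of $X$, let $k\ne l$, and let $x_k$ and $x_l$ be regular for $k$ and $l$, respectively. Suppose some $S$ is contested at $(k,x_k)$ with weights $w$. Then every $T$ with $0<w(T)<1$ is contested at $(l,x_l)$ with weights $w$.
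\end{lemma}

\begin{proof}
Take a rectangle $Q\subseteq X$ around $x$ in directions $k$ and $l$, so small that these two coordinates are regular throughout. Rescale them to $(s,t)\in[0,1]^2$. A smooth function on $Q$ whose two partial derivatives never vanish is a valuation with its peak at a corner. We extend such valuations to $X$ by $E_\varphi$, with one fixed $\varphi$. By Lemma~\ref{lem:local}(a), the outcome lies in $Q$, and $(\ast)$ applies to both segments of $Q$ through it. Fix $a\in O_S$ with $w\cdot a=0$. The words win, lose, and contested now refer to $(l,x_l)$.

\emph{Step 1: if $T$ loses, then $T\cup\{j\}$ does not win.} Suppose it does, so that $j\notin T$. At least two agents have positive weight, so we can pick $i\ne j$ with $w_i>0$. Let $b\in O_T$ and $b'\in O_{T\cup\{j\}}$ have entries $\pm1$, except that $b_j=-\delta$ and $b_j'=\delta$. With $\mathbf e_i$ the $i$-th unit vector, put
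\[
v(s,t)=as+bt+\varepsilon s(2t-1)\mathbf e_i+3\delta s\,\mathbf e_j,\qquad
v'(s,t)=as+b't+\varepsilon s(2t-1)\mathbf e_i.
\]
Take $\varepsilon>0$ small and $0<3\delta<\varepsilon w_i$. The partial derivatives then have the signs of $a$ and $b$ at $v$, and of $a$ and $b'$ at $v'$.

At $v$ the outcome has $t=0$, and $w\cdot v(s,0)=(3\delta w_j-\varepsilon w_i)s$ decreases in $s$. So $f(v)=(0,0)$. At $v'$ the outcome has $t=1$, and $w\cdot v'(s,1)$ has slope $\varepsilon w_i>0$. So $f(v')=(1,1)$. The two profiles differ only for agent $j$, and $v_j'-v_j=2\delta t-3\delta s$ is smaller at $f(v')$ than at $f(v)$. This contradicts monotonicity.

\emph{Step 2: every contested $T$ has weights $w$.} Suppose its weights are $w'\ne w$. Distinct weight vectors are linearly independent, so there is a $d$ with $w\cdot d>0>w'\cdot d$. Take $b\in O_T$ with $w'\cdot b=0$, and put
\[
v(s,t)=as+bt-\varepsilon(s-t)^2d.
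\]
For small $\varepsilon>0$, the partial derivatives have the signs of $a$ and $b$. Let $(s^*,t^*)$ be the outcome. Since $s^*$ maximizes $w\cdot v(\cdot,t^*)$, it minimizes $(s-t^*)^2$, so $s^*=t^*$. Since $t^*$ maximizes $w'\cdot v(s^*,\cdot)$, it maximizes $(s^*-t)^2$, so $t^*\ne s^*$. This is a contradiction.

\emph{Step 3.} Let $0<w(T)<1$, and take a maximal chain of coalitions through $T$. Its first member $\varnothing$ loses and its last member $N$ wins. By Step~1, some member is contested, and by Step~2 it has weights $w$. Now apply (A1) to this member and $T$.
\end{proof}

\subsection{The dichotomy}

One more lemma takes us from optimality along segments to global optimality. Its proof adapts the envelope argument of \citet{holmstrom}.

\begin{lemma}\label{lem:groves}
Let the payments $\tau$ implement $f$, and let $w$ be a weight vector. Suppose that, for all $v$, the outcome $f(v)$ maximizes $w\cdot v$ on every segment containing it. Then $f(v)$ maximizes $w\cdot v$ on $X$. Moreover, for each $i$ with $w_i>0$ there is a function $H_i$ such that
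\[
\tau_i(v)=H_i(v_{-i})-\sum_{j\ne i}\frac{w_j}{w_i}v_j(f(v)).
\]
\end{lemma}

\begin{proof}
Fix $i$ with $w_i>0$ and fix $v_{-i}$. Let $G=\sum_{j\ne i}(w_j/w_i)v_j$, and let $\varphi$ dominate $G$. Let $u$ be a valuation on a segment $Q$, and put $z=f(E_\varphi u,v_{-i})$. If $z\notin Q$, Lemma~\ref{lem:move} lets us move one coordinate of $z$ to that of $\pi_Q(z)$. This keeps the projection and removes one penalty term, so it strictly raises $E_\varphi u+G$, contrary to the hypothesis. Hence $z\in Q$, and $z$ maximizes $u+G$ on $Q$.

Taking $Q$ to be a point shows that agent $i$ can obtain every outcome. Two reports with the same outcome $x$ must carry the same payment $\rho(x)$. So $f(v_i,v_{-i})$ maximizes $v_i-\rho$ on $X$, for every $v_i$.

Now let $Q$ be a segment in direction $k$, let $x\in Q$, and let $u(z)=-\varphi(|z_k-x_k|)$. For $\lambda>0$, the point $z_\lambda=f(E_\varphi(\lambda u),v_{-i})$ attains both
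\[
M(\lambda)=\max_Q(\lambda u+G)\qquad\text{and}\qquad M'(\lambda)=\max_Q(\lambda u-\rho).
\]
These convex functions share the subgradient $u(z_\lambda)$ at every $\lambda>0$, so $M-M'$ is constant. Domination gives $z_1=x$, so the constant is $G(x)+\rho(x)$. Letting $\lambda\to0$ shows that it is also $\max_QG-\sup_Q(-\rho)$, which does not depend on $x$. Hence $G+\rho$ is constant on every segment, and by Lemma~\ref{lem:move} on $X$. This is the formula for $\tau_i$, and it shows that $f(v)$ maximizes $v_i+G$ on $X$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge2$. Every unanimous and implementable social choice function is a leftright scheme or a weighted utilitarian scheme. Conversely, every leftright scheme, and every weighted utilitarian scheme with lexicographic tie-breaking, is unanimous and implementable.
\end{theorem}

\begin{proof}
The converse was shown in Section~\ref{sec:schemes}. Let $f$ be unanimous and implementable.

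\emph{Case 1: some $F_k$ has a contested coalition.} It is contested at some regular $(k,c)$, say with weights $w$. Extend $\prec$ to a linear order. Every point of $(0,1)^m$ whose coordinates strictly increase along this order is interior to $X$. Let $l\ne k$, and suppose that $k$ precedes $l$; the other case is symmetric. Then every pair $0<x_k<x_l<1$ occurs at an interior point.

Apply Lemma~\ref{lem:cross} three times. Its conclusion holds first at all regular $(l,c')$ with $c'>c$. Since $c'$ can be taken arbitrarily close to $1$, it then holds at all regular points for $k$. Since these come arbitrarily close to $0$, it finally holds at all regular points for $l$.

So in every direction, each $T$ with $0<w(T)<1$ has the ballot $[0,1]$ and weights $w$. By (A2) and (A3), the ballot is $[1,1]$ if $w(T)=1$, and $[0,0]$ if $w(T)=0$. The first stage therefore runs from the smallest to the largest peak among agents of positive weight. Hence $F_j(u)$ is the set of maximizers of $w\cdot u$ on $[0,1]$, for every direction $j$. By Lemma~\ref{lem:coord}(b), $f(v)$ maximizes $w\cdot v$ on every segment containing it. By Lemma~\ref{lem:groves}, $f$ is weighted utilitarian.

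\emph{Case 2: no $F_k$ has a contested coalition.} Put $D_S=(\alpha_S^1,\dots,\alpha_S^m)$. We first show that $D_S\in X$. Suppose that $k\prec l$ and $s=\alpha_S^l<\alpha_S^k=t$. Let $q_i=t\one$ for $i\in S$, and $q_i=s\one$ otherwise. Define line profiles by
\[
u_i(z)=-|z-t|,\quad u_i'=2u_i\quad(i\in S),\qquad u_i'(z)=-|z-s|,\quad u_i=2u_i'\quad(i\notin S).
\]
Then $u'(t)-u'(s)\gg u(t)-u(s)$, while $F_k(u)=\{t\}$ and $F_l(u')=\{s\}$. Apply \eqref{eq:lift} to $u$ in direction $k$, and to $u'$ in direction $l$. By Lemma~\ref{lem:coord}(a), we obtain sequences of profiles $v$ and $v'$, all with peaks $q$, whose outcomes $y=f(v)$ and $x=f(v')$ satisfy $y_k\to t$ and $x_l\to s$. All coordinates of $x$ and $y$ lie in $[s,t]$, by Lemma~\ref{lem:local}(a). Since $k\prec l$, we also get $y_l\to t$ and $x_k\to s$. So eventually $v'(y)-v'(x)\gg v(y)-v(x)$, contrary to Lemma~\ref{lem:rev}.

Hence the $D_S$ are the ballots of a leftright scheme $C$. Suppose $x=f(v)\ne C(p)$. By Lemma~\ref{lem:move}, there is a $k$ with $x_k\ne C_k(p)$ such that $X$ contains the segment from $x$ to $(C_k(p),x_{-k})$. The peaks of $v$ on this segment are the projections of the $p_i$. By Lemma~\ref{lem:coord}(b) and \eqref{eq:proj}, $x_k$ is the projection of $C_k(p)$ on the interval between $x_k$ and $C_k(p)$. That is, $x_k=C_k(p)$, a contradiction. So $f(v)=C(p)$ for all $v$.
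\end{proof}

\subsection{Efficiency, anonymity, and the median scheme}

\begin{axiom}{Anonymity}
Permuting the valuations in a profile does not change the outcome.
\end{axiom}

\begin{axiom}{Efficiency}
For no $v$ is there an $x\in X$ with $v(x)\ge v(f(v))$ and $v(x)\ne v(f(v))$.
\end{axiom}

\begin{axiom}{Budget balance}
Some payments that implement $f$ satisfy $\sum_i\tau_i(v)=0$ for all $v$.
\end{axiom}

Efficiency is Pareto optimality of the outcome, as in the model without money. It does not require the sum of valuations to be maximized.

\begin{theorem}\label{thm:eff}
Let $m\ge2$, and let $f$ be efficient, anonymous, and implementable.
\begin{enumerate}[label=(\alph*),nosep]
\item Either $f$ is a utilitarian scheme, or $m=2$, $n$ is odd, and $f$ is the median scheme. Conversely, both satisfy the three axioms, with lexicographic tie-breaking in the utilitarian case.
\item $f$ satisfies budget balance if and only if it is the median scheme.
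\end{enumerate}
\end{theorem}

The treatment of leftright schemes below follows the results without money of \citet{np}, \citet{block}, and \citet{yu}. We include it to cover our domain.

\begin{proof}
(a) Efficiency implies unanimity, so Theorem~\ref{thm:main} applies. Suppose first that $f$ is weighted utilitarian. For $d\in\R^n$ with nonzero entries, let $v_i^d(z)=d_i\sum_kz_k$. Then $f(v^d)$ is $\one$ if $w\cdot d>0$, and $\zero$ if $w\cdot d<0$. If two weights differ, then for some such $d$, exchanging the two entries reverses the sign of $w\cdot d$. So anonymity forces equal weights.

Suppose next that $f$ is a leftright scheme. By anonymity, $D_S$ depends only on $|S|$. Take a small cube $Q$ in the interior of $X$ such that, for each $k$, its $k$-th side contains no $(D_S)_k$. For each $k$ there is a quota $\gamma_k\in\{1,\dots,n\}$ with the following property. When all peaks are corners of $Q$, the outcome is a corner, and its $k$-th coordinate is high exactly when at least $\gamma_k$ peaks are high in that coordinate. So $r_k=\min\{\gamma_k,n+1-\gamma_k\}$ agents suffice to secure one of the two sides. Let $y$ be the corner formed by these sides, and let $y'$ be the opposite corner.

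Suppose there are coalitions $S_1,\dots,S_m$ with $|S_k|\ge r_k$ and empty intersection. Give agent $i$ a linear valuation on $Q$ that favors the side of $y$ in direction $k$ exactly when $i\in S_k$, and extend it by $E_\varphi$. Make its slope very steep in one direction $k$ with $i\notin S_k$. The outcome is $y$, yet everyone prefers $y'$. So no such coalitions exist.

It follows that $r_k+r_l>n$ for all $k\ne l$. Hence $n$ is odd and every quota is $(n+1)/2$. It also follows that $m=2$, since for odd $n\ge3$ there are three majorities with empty intersection. The $k$-th side of $Q$ can be placed near any point of $(0,1)$. So $D_S=\one$ for majorities and $D_S=\zero$ otherwise, and $f$ is the median scheme.

For the converse, only the efficiency of the median $x$ for $m=2$ needs proof. Let $z\ne x$. For each $k$, a majority of agents have $x_k$ weakly between $p_{ik}$ and $z_k$. An agent in both majorities has $x\in B(p_i,z)$, and so strictly prefers $x$.

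(b) The median scheme needs no payments. Suppose balanced payments implement a utilitarian scheme. Summing the formula of Lemma~\ref{lem:groves} over agents gives
\[
(n-1)\max_{x\in X}\sum_iv_i(x)=\sum_iH_i(v_{-i}).
\]
As in \citet{walker}, we take an alternating sum. Evaluate this identity at the $2^n$ profiles $v^d$ with $d\in\{1,-n\}^n$, multiply by $(-1)^{|\{i\,\mid\, d_i=-n\}|}$, and add. The right side cancels, because $H_i$ does not depend on $d_i$. The left side is positive at $d=\one$ and zero at every other $d$. This is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:end}

On continuous single-peaked valuations, the unanimous implementable functions are two-stage schemes on the line (Theorem~\ref{thm:line}), and leftright or weighted utilitarian schemes in two or more dimensions (Theorem~\ref{thm:main}). The characterization of the median scheme by \citet{yu}, and the impossibility for an even number of agents, both survive the introduction of balanced transfers (Theorem~\ref{thm:eff}). We close with the role of the assumptions.

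\subsection{Unanimity and ontoness}

Without money, an onto strategy-proof scheme is unanimous. With money this fails, as affine maximizers show. Even after adding the affine maximizers to the list in Theorem~\ref{thm:main}, unanimity cannot be weakened to ontoness.

\begin{example}
Let $n=2$, and let $X$ be the set of intervals. Select the lexicographically smallest maximizer of $v_1(x)+\min\{x_1,\frac12\}$ subject to $x_1\le\max\{\frac12,p_{21}\}$, and give agent~1 the subsidy $\min\{x_1,\frac12\}$. Agent~1 then reports truthfully. If $p_{11}\le\frac12$, agent~2 has no influence. Otherwise the outcome is $(\med(\frac12,p_{21},p_{11}),p_{12})$, so agent~2 also reports truthfully. The function is onto, as we see by taking $p_2=\one$ and $v_1(z)=-2\|z-x\|_1$.

It is not a leftright scheme, since the outcome for $p_1=(0,1)$ depends on the intensity of $v_1$. Nor is it an affine maximizer with nonzero weights. If one agent has the peak $(1,1)$ and the other has the peak $(\frac12,1)$, the outcome is $(\frac12,1)$ however intense the former agent is. So neither agent can have positive weight.
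\end{example}

We do not characterize the onto functions that violate unanimity.

\subsection{The domain of valuations}

Lemma~\ref{lem:cross} uses valuations in which the two coordinates interact, and some interaction is needed. On the square with additively separable valuations, one can take the median in the first coordinate and maximize the sum of valuations in the second. Our proofs also use the continuum, since a staircase may need many steps in a short interval. We make no claim for finite grids or for random mechanisms.

\subsection{Ties}

As in Roberts' theorem, our results determine the outcome only up to ties among maximizers. If all weights are positive, every weighted utilitarian selection is implementable. If some are zero, a selection may fail to be implementable when it lets those agents break ties. We have exhibited one implementable selection for each weight vector and for each admissible system, and have not classified the others.

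\end{document}
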